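\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\Cf}{Cf}
\DeclareMathOperator{\RP}{RP}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Correctness of the Modified\\
Generalized Isotonic Recursive Partitioning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Won and Jung
[arXiv:2401.04847] that generalized isotonic recursive partitioning (GIRP) is
correct for separable convex losses, provided that each set receives the
optimal constant nearest to the constant of its parent.
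The original proof analyzes ties among optimal solutions of the subproblems and
then compares the partition tree with a modified tree.
We replace both steps by one observation: a cut supplies each of its two parts
with one half of the stopping condition, and that half passes to all later
subsets and bounds their constants.
The theorem is obtained in full, including optimality at every node and
isotonicity of every intermediate fit. The losses need not be differentiable,
strictly convex, coercive, or finite everywhere.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Isotonic regression fits a response by a function that is required only to
respect a given order on the covariates.
Let $(X,\preceq)$ be a finite, nonempty, partially ordered set, and let
$g(x)$ be the response observed at $x\in X$.

\begin{definition}[Isotonic function]
For $S\subset X$, a function $h\colon S\to\mathbb{R}$ is \emph{isotonic} if
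$h(x)\le h(x')$ whenever $x\preceq x'$. These functions form the set
$\mathcal{I}_S$.
\end{definition}

Given a loss $\ell$ that is convex in its second argument, the problem is
\begin{equation}\label{eqn:isotonic}
  \min_{h\in\mathcal{I}_X}\ \sum\nolimits_{x\in X}\ell(g(x),h(x)).
\end{equation}
For squared error, it can be solved by fitting a constant, cutting $X$ in two
according to the residuals, and recursing \citep{maxwell1985,spouge2003}.
Every intermediate fit is isotonic, so the recursion may be stopped early for
regularization \citep{luss2012}.
The generalized isotonic recursive partitioning (GIRP) algorithm carries this
scheme over to differentiable convex losses \citep{luss2014} and to
nondifferentiable ones \citep{painsky2016}.

\citet{won2024} discovered that GIRP can violate the order constraints when the
best constant for a set is not unique. Four points suffice to see the
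phenomenon.

\begin{example}[Constraint violation]\label{ex:counter}
Take the chain $1\prec2\prec3\prec4$, the responses $g=(0,8,2,4)$, and the
absolute error loss. Starting from the constant $3$, the recursion may cut off
$\{4\}$ and then $\{1\}$, which receive the values $4$ and $0$.
Every constant in $[2,8]$ is optimal for the remaining set $\{2,3\}$, but those
above $4$ break isotonicity. Section~\ref{sec:examples} has the computations.
\end{example}

Their remedy is to take the optimal constant nearest to the one fitted to the
parent set. Their main theorem \citep[Thm.~4]{won2024} says that the modified
algorithm then solves the problem at every node of the partition tree, and that
the constant of a node separates the fits on its two parts.
The proof, which is the only one we know of, goes through optimal solutions of
the subproblems. It shows that such solutions take optimal constants on their
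level sets (their Lemma~1), removes tied level sets one by one to show that
truncation preserves optimality (their Theorem~2), and finally derives a
contradiction by truncating the constants in a subtree and comparing them with
the original ones along a path.

Why should a rule that looks only at the parent respect the cuts of all earlier
ancestors? We answer this directly, without any of those three steps.
Call $a$ a \emph{floor} of $S$ if, on each lower set of $S$, the loss of a
constant is nonincreasing up to $a$. A cut at $b$ makes $b$ a floor of the upper
part. The nearest-point rule never crosses a floor, and a floor that has not
been crossed is a floor of both children. Isotonicity therefore follows before
any optimality is known. Optimality then needs checking only on the leaves.

Several ingredients have precedents. The exchange argument in
Lemma~\ref{lem:cut} is standard; versions of it occur in \citet{spouge2003}, in
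\citet[Prop.~3.2]{jordan2019}, and in the proof of \citet[Thm.~2]{won2024}.
Lemma~\ref{lem:leaf} corresponds to \citet[Thm.~3]{won2024}, and its proof
condenses their level-set computation. For squared error, the largest floor is
the smallest mean of a nonempty lower set, the quantity behind the minimum lower
sets algorithm \citep{robertson1988}. Passing bounds down a recursion is
familiar from \citet{hochbaum2003} and \citet{stout2013}, whose algorithms
maintain a range of values explicitly. The new step is Lemma~\ref{lem:inherit},
which shows that the nearest-point rule obeys such bounds without storing them.
Nonunique solutions of \eqref{eqn:isotonic} can also be described by min--max
formulas \citep{jordan2019,chatterjee2026}, but we shall not need a description
of the solutions.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:decomposition}
treats a single cut and the stopping rule, and Section~\ref{sec:fit} completes
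the proof. The rest of Section~\ref{sec:girp}, on which that proof does not
depend, verifies that the steps of the algorithm can be carried out.
Section~\ref{sec:examples} contains two examples.

\section{Preliminaries}\label{sec:prelim}

Write $f_x=\ell(g(x),\cdot)$. As in \citet{won2024}, each
$f_x\colon\mathbb{R}\to[0,\infty]$ is convex and lower semicontinuous, and its
domain $\{y:f_x(y)<\infty\}$ is a nondegenerate interval. For $S\subset X$ put
\[
  \mathcal{J}_S(h)=\sum_{x\in S}f_x(h(x)),\qquad
  F_S(y)=\sum_{x\in S}f_x(y),\qquad
  \Cf(S)=\argmin_{y\in\mathbb{R}}F_S(y),
\]
with empty sums equal to zero. The elements of $\Cf(S)$ are the
\emph{constant fits} of $S$. The constant function with value $b$ is
$b\mathbf{1}$.

\begin{definition}[Upper set, lower set]
A set $U\subset S$ is an \emph{upper set of $S$} if it contains every $x'\in S$
with $x'\succeq x$ for some $x\in U$. The \emph{lower sets of $S$} are the
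complements in $S$ of its upper sets.
\end{definition}

The partitioning rule of \citet{won2024} uses the intervals
$\Sigma_b(A)=-\sum_{x\in A}\partial f_x(b)$ for $A\subset S$.
It presupposes that $\partial f_x(b)\ne\emptyset$ for all $x\in S$, and this is
understood whenever the rule is applied. (It is automatic for finite losses;
see Proposition~\ref{prop:defined} for the general case.)
Then $F_A(b)$ is finite, and the right and left derivatives of $F_A$ at $b$ are
\[
  F_A^+(b)=-\min\Sigma_b(A)\in(-\infty,\infty],\qquad
  F_A^-(b)=-\max\Sigma_b(A)\in[-\infty,\infty).
\]
Both are additive over disjoint unions. In this notation the rule reads as
follows.

\begin{definition}[Maximal upper set, minimal lower set, cut]
An upper set $U$ of $S$ is \emph{maximal at $b$} if it minimizes $F_U^+(b)$
among the upper sets of $S$. A lower set $L$ of $S$ is \emph{minimal at $b$} if
it maximizes $F_L^-(b)$ among the lower sets of $S$.
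A \emph{cut of $S$ at $b$} is a partition $(L,U)$ of $S$, possibly with an empty
part, in which $U$ is a maximal upper set or $L$ is a minimal lower set.
\end{definition}

The main proof uses convexity only through the monotonicity of slopes: if $F$ is
convex and finite at $b$, then
\begin{equation}\label{eqn:slope}
\begin{aligned}
  F^+(b)\ge0 &\ \Longrightarrow\ F\text{ is nondecreasing on }[b,\infty),\\
  F^+(b)\le0 &\ \Longrightarrow\ F\text{ is nonincreasing on }(-\infty,b].
\end{aligned}
\end{equation}
By \emph{symmetry} we mean reversing $\preceq$, replacing $f_x(y)$ with
$f_x(-y)$, and negating all fitted values. This exchanges maximal upper sets
with minimal lower sets.

\section{Recursive binary partitioning}\label{sec:decomposition}

Cutting and stopping can both be described by the following pair of notions,
which symmetry also exchanges.

\begin{definition}[Floor, ceiling]
A real number $a$ is a \emph{floor} of $S$ if $F_A$ is nonincreasing on
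$(-\infty,a]$ for every lower set $A$ of $S$. A real number $c$ is a
\emph{ceiling} of $S$ if $F_B$ is nondecreasing on $[c,\infty)$ for every upper
set $B$ of $S$.
\end{definition}

Any number below a floor is a floor. A floor of $S$ is also a floor of each
lower set $L$ of $S$, because the lower sets of $L$ are lower sets of $S$.

\begin{lemma}\label{lem:cut}
If $(L,U)$ is a cut of $S$ at $b$, then $b$ is a ceiling of $L$ and a floor
of $U$.
\end{lemma}
\begin{proof}
By symmetry, assume that $U$ is maximal. Then
$F_U^+(b)\le F_\emptyset^+(b)=0$, so $F_U^+(b)$ is finite.
Let $B$ be an upper set of $L$ and $A$ a lower set of $U$. Both $U\cup B$ and
$U\setminus A$ are upper sets of $S$, so
\begin{equation}\label{eqn:exchange}
  F_B^+(b)=F_{U\cup B}^+(b)-F_U^+(b)\ge0,\qquad
  F_A^+(b)=F_U^+(b)-F_{U\setminus A}^+(b)\le0.
\end{equation}
Now apply \eqref{eqn:slope}.
\end{proof}

The recursion will stop when $\emptyset$ is both a maximal upper set and a
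minimal lower set of $S$ at $b$. Then $(S,\emptyset)$ and $(\emptyset,S)$ are
both cuts, so Lemma~\ref{lem:cut} gives the hypothesis of the next lemma.

\begin{lemma}\label{lem:leaf}
If $b$ is both a floor and a ceiling of $S$, then $\mathcal{J}_S(h)\ge F_S(b)$
for all $h\in\mathcal{I}_S$.
\end{lemma}
\begin{proof}
Induct on the size of $V=h(S)\cup\{b\}$. If $V=\{b\}$, equality holds.
Otherwise assume by symmetry that $v=\max V>b$, and let $v'\ge b$ be the next
largest element of $V$. The set $B=\{x\in S:h(x)=v\}$ is an upper set of $S$, so
$F_B(v')\le F_B(v)$. Hence replacing $h$ with the isotonic function
$\min(h,v')$ does not increase the loss, and it removes $v$ from $V$.
\end{proof}

\section{Modified GIRP algorithm}\label{sec:girp}

\subsection{Choosing the constant fit}\label{sec:fit}

The algorithm of \citet{won2024} is the following recursion, in which $p$ is the
constant of the parent.
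\begin{quote}
$\RP(S,p)$: Let $b_S$ be the point of $\Cf(S)$ nearest to $p$.
If $\emptyset$ is both a maximal upper set and a minimal lower set of $S$ at
$b_S$, stop. Otherwise take any cut $(L,U)$ of $S$ at $b_S$ with both parts
nonempty, and call $\RP(L,b_S)$ and $\RP(U,b_S)$.
\end{quote}
A \emph{run} starts with $\RP(X,b_X)$ for an arbitrary $b_X\in\Cf(X)$.
The sets visited are the nodes of a binary tree, and the output $g^*$ equals
$b_T$ on each leaf $T$. An \emph{intermediate fit} is defined in the same way
from a pruned tree, that is, after deleting all proper descendants of any chosen
nodes.

\begin{lemma}\label{lem:inherit}
If $a\le p$ is a floor of $S$, then all constants chosen in $\RP(S,p)$ and its
recursive calls are at least $a$. If $c\ge p$ is a ceiling of $S$, then they are
all at most $c$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat floors. Induct on $|S|$.
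If $b_S<a$, then $F_S(a)\le F_S(b_S)$, since $S$ is a lower set of itself. Thus
$a$ would be a point of $\Cf(S)$ nearer to $p$ than $b_S$. Hence $a\le b_S$.

Suppose that $S$ is cut into $(L,U)$. Then $a$ is a floor of $L$, because $L$ is
a lower set of $S$. It is a floor of $U$, because $b_S$ is one by
Lemma~\ref{lem:cut} and $a\le b_S$. So the induction hypothesis applies to both
$\RP(L,b_S)$ and $\RP(U,b_S)$.
\end{proof}

Parts (i) and (iii) below contain Theorem~4 of \citet{won2024}, and part (ii) is
the consequence for early stopping stated in their Section~4.3.

\begin{theorem}\label{thm:main}
Every run has the following properties.
\begin{enumerate}
\item[(i)] If a node $S$ is cut into $(L,U)$, then $b_T\le b_S\le b_{T'}$ for
all nodes $T\subset L$ and $T'\subset U$. In particular,
$g^*|_L\le b_S\mathbf{1}\le g^*|_U$.
\item[(ii)] The output $g^*$ and all intermediate fits are isotonic.
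\item[(iii)] For every node $S$, the restriction $g^*|_S$ minimizes
$\mathcal{J}_S$ over $\mathcal{I}_S$. In particular, $g^*$ solves
problem~\eqref{eqn:isotonic}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:cut}, $b_S$ is a ceiling of $L$ and a floor of $U$. Apply
Lemma~\ref{lem:inherit} to $\RP(L,b_S)$ with $c=b_S$ and to $\RP(U,b_S)$ with
$a=b_S$.

(ii) Let $x\preceq x'$ lie in different leaves $T$ and $T'$ of the full or
pruned tree, and let $(L,U)$ be the cut that separates them. Since $U$ is an
upper set, $x\in L$ and $x'\in U$. Hence $b_T\le b_{T'}$ by (i).

(iii) By (ii), $g^*|_S\in\mathcal{I}_S$. The leaves $T\subset S$ partition $S$,
and Lemma~\ref{lem:leaf} applies to each of them. So for every
$h\in\mathcal{I}_S$,
\[
  \mathcal{J}_S(h)=\sum\nolimits_T\mathcal{J}_T(h)
  \ge\sum\nolimits_T F_T(b_T)=\mathcal{J}_S(g^*).\qedhere
\]
\end{proof}

\begin{remark}
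The proof allows ties between cuts to be broken arbitrarily. It also applies
unchanged if a set that passes the stopping test is cut nonetheless.
\end{remark}

\subsection{Computing a cut}\label{sec:cut}

When the stopping test fails at $b\in\Cf(S)$, a cut with nonempty parts exists.
Suppose, by symmetry, that $\emptyset$ is not a maximal upper set. Then every
maximal upper set $U$ has $F_U^+(b)<0\le F_S^+(b)$, so $U$ is neither
$\emptyset$ nor $S$.

Maximal upper sets and minimal lower sets are solutions of closure problems
\citep{picard1976}. Following \citet{painsky2016}, the implementation in
\citet{won2024} finds both at once by maximizing $F_L^-(b)-F_U^+(b)$ over
\emph{disjoint} lower sets $L$ and upper sets $U$ of $S$.
To see that this is a valid way to find them (their Proposition~3), take any
minimal $L$ and maximal $U$. Since $L\cap U$ is a lower set of $U$,
\eqref{eqn:exchange} gives $F_{L\cap U}^-(b)\le F_{L\cap U}^+(b)\le0$. Hence the
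lower set $L\setminus U$ is minimal too. One disjoint pair thus optimizes both
terms, and therefore every optimal pair does.

\subsection{The algorithm is well defined}

Theorem~\ref{thm:main}, like the original, is a statement about any run. For
finite coercive losses, constant fits and subgradients always exist, so by
Section~\ref{sec:cut} a run cannot get stuck. Floors and ceilings give the same
conclusion in general, under the standing assumption of \citet{won2024} that a
solution exists.

\begin{proposition}\label{prop:defined}
Suppose that problem~\eqref{eqn:isotonic} has a solution and that the first step
is defined, that is, $b_X\in\Cf(X)$ and $\partial f_x(b_X)\ne\emptyset$ for all
$x$. Then every later step is defined, and the run ends after at most $|X|-1$
cuts.
\end{proposition}
\begin{proof}
Let $h$ be a solution, so that $\mathcal{J}_X(h)\le F_X(b_X)<\infty$.
Take a lower set $A$ of $X$ and numbers $y<z\le\min h$, and put $t=z-y$.
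Lowering $h$ by $t$ on $A$ preserves isotonicity, so
$\mathcal{J}_A(h)\le\mathcal{J}_A(h-t\mathbf{1})$. By convexity,
\[
  f_x(z)+f_x(h(x)-t)\le f_x(y)+f_x(h(x)).
\]
Summing over $A$ gives $F_A(z)\le F_A(y)$. Thus $\min h$ is a floor of $X$, and
by symmetry $\max h$ is a ceiling.

In a cut, $L$ keeps the floor of its parent and $U$ keeps the ceiling, while
Lemma~\ref{lem:cut} supplies the other two bounds. So every set $S$ reached has
a floor $a$ and a ceiling $c$, and we may take $a\le c$. The lower
semicontinuous function $F_S$ attains a minimum on $[a,c]$, and this minimum is
global. Hence $\Cf(S)$ is a nonempty closed interval and $b_S$ is defined.

It remains to check that $\partial f_x(b_S)\ne\emptyset$ for $x\in S$. If the
domain of $F_S$ is a single point, then $b_S=b_X$ and this holds by hypothesis.
Otherwise the domains of these $f_x$ have a common interior point, in which case
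the subdifferential of the sum is the sum of the subdifferentials
\citep[Thm.~23.8]{rockafellar1970}. Then
$0\in\sum_{x\in S}\partial f_x(b_S)$, so no summand is empty.
Section~\ref{sec:cut} now provides a cut whenever one is needed, and each cut
adds one nonempty part to a partition of $X$.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

Both examples use the loss $f_x(y)=|y-g(x)|$.

\begin{example}[Both kinds of cut are needed]
Let $X$ be the chain $1\prec2$, with $g=(0,1)$ and $b_X=1$. The right
derivatives of $(f_1,f_2)$ at $1$ are $(1,1)$, so $\emptyset$ is the only
maximal upper set. The left derivatives are $(1,-1)$, so $\{1\}$ is the only
minimal lower set. Thus $1$ is a ceiling of $X$ but not a floor, and the cut
$(\{1\},\{2\})$ has to come from the lower set. The output is $g^*=g$.
\end{example}

\begin{example}[Example~\ref{ex:counter} revisited]
Here $\Cf(X)=[2,4]$. At $b_X=3$ the derivatives are $(1,-1,1,-1)$, so $U=\{4\}$
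is a maximal upper set, and $b_U=4$. The other part $L=\{1,2,3\}$ has $b_L=2$.
Its left derivatives at $2$ are $(1,-1,-1)$, so $\{1\}$ is its minimal lower
set. The remaining set $T=\{2,3\}$ passes the stopping test at every point of
$\Cf(T)=[2,8]$.

The first cut makes $3$ a ceiling of $L$, and hence of its upper set $T$. The
call $\RP(T,2)$ is not told about this ceiling, but by Lemma~\ref{lem:inherit}
it cannot cross it. It chooses $b_T=2$, and the output $g^*=(0,2,2,4)$ has the
optimal loss $6$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The stopping test of the modified GIRP algorithm asks that one number be both a
floor and a ceiling. Each cut gives one of these properties to each part, and
the nearest-point rule keeps all later constants within the resulting bounds.
The fit is therefore isotonic at every stage. At the end it is optimal on every
leaf, and hence on every node. Since no optimal solution of a subproblem is ever
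compared with another, nonuniqueness requires no case analysis.

\end{document}
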